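\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Greedy Innovation Representation of Two Distributions\\ is Within $0.4571$ Bits of the Minimum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding a lossless memoryless innovation of least entropy is a minimum entropy coupling problem, and is NP-hard. A common practice is to run a greedy algorithm and compare its output with a lower bound. In this work we determine exactly how far the greedy entropy can be from the profile lower bound, for two conditional distributions over any finite alphabet. The answer is $(2-3/\sqrt5)\log_2\varphi=0.45706\ldots$ bits, where $\varphi$ is the golden ratio. This improves the best known guarantee of the greedy algorithm for two distributions, $0.5307$ bits, and no algorithm has a smaller constant with respect to the same bound. In addition, for any number of distributions and any alphabet size, we find the exact worst-case probability that must lie outside the $B$ most likely innovation symbols, and show that the greedy algorithm attains it.
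\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} a process $X_1,X_2,\dots$ over $A$ letters, in which the law of the next letter given the past is always one of $R$ distributions. A \textit{lossless innovation representation} writes it as
\begin{equation}
X_k=g(Y_k,X^{k-1}),
\end{equation}
where $g$ is deterministic and the $Y_k$ are independent and identically distributed. Painsky, Rosset and Feder \cite{PRF13,PRF18} asked for a representation with a small alphabet and a small entropy. They gave a greedy construction with at most $R(A-1)+1$ symbols, which also appears in the work of Kocaoglu et al.\ on causal inference \cite{KDVH}. To assess it, they enclosed the feasible laws in a box and minimized the entropy over this box \cite[Theorem 2]{PRF18}. They left open how far the resulting lower bound is from the optimum.

The problem, now known as \textit{minimum entropy coupling}, is NP-hard already for $R=2$ \cite{KSS}, and it has received much attention since. Cicalese, Gargano and Vaccaro \cite{CGV} came within one bit of the optimum for $R=2$, and Rossi \cite{Rossi} proved the same for the greedy algorithm. For general $R$, Li \cite{Li} obtained two bits, and Compton \cite{C22} obtained $\log_2e$ bits with the greedy algorithm. Compton et al.\ \cite{CKQGK} and Shkel and Yadav \cite{SY} then introduced the \textit{profile} (or information spectrum) bound. It is shown in \cite{CKQGK} that the greedy entropy exceeds this bound by at most $(\log_2e)/e\approx0.5307$ bits for $R=2$, and by at most $(1+\log_2e)/2\approx1.22$ bits in general. To our knowledge, the former is still the best published guarantee of the greedy algorithm for two distributions.

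Recently, Compton \cite{C25} (for fixed $R$) and Wang \cite{Wang} (for every $R$) gave algorithms with any prescribed additive error $\varepsilon$. Their running time bounds are exponential in a power of $1/\varepsilon$. These results do not address the accuracy of the greedy algorithm or of the profile bound, both of which take $O(A\log A)$ operations when $R=2$.

In this work we settle the distance between these two quantities for $R=2$. We first observe that the box bound may miss the optimum by an unbounded amount. Our main result (Theorem \ref{main}) is that the greedy entropy is within $0.45706\ldots$ bits of the profile bound, hence of the optimum, and that the optimum itself can be that far from the bound in the limit. We then turn to general $R$ and refine the alphabet size $R(A-1)+1$ to an exact worst-case trade-off (Theorem \ref{tradeoff}).

\section{Problem Formulation}

Let $p_1,\dots,p_R$ be distributions over $A$ letters, which we call \textit{rows}. A finite distribution $\beta$ is an \textit{innovation law} if there are maps $g_1,\dots,g_R$ such that $g_i(Y)\sim p_i$ when $Y\sim\beta$. When the past selects row $i$, the encoder draws $Y_k$ from $\beta$ conditioned on $g_i(Y_k)=X_k$. Then $Y_k$ is independent of the past, and $X_k$ is recovered exactly. We refer to the probabilities of $\beta$ as \textit{atoms}, and denote by $H^*$ the least entropy of an innovation law. Entropies are in nats unless bits are specified.

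The \textit{greedy algorithm} repeats the following step until the rows vanish. It selects a largest entry in each row, outputs the smallest selected value $x$ as an atom, and subtracts $x$ from all the selected entries. Ties are broken arbitrarily. The atoms are produced in non-increasing order and form an innovation law, whose entropy we denote by $H_G$.

For a distribution $p$, let $F_p(t)=\sum_{a:\,p(a)\le t}p(a)$, so that $H(p)=\int_0^1F_p(t)\,dt/t$. An entry of size at most $t$ is composed of atoms of size at most $t$. Therefore every innovation law satisfies $F_\beta\ge F_{p_i}$ for all $i$. This gives the profile bound of \cite{CKQGK,SY},
\begin{equation}
\label{profile}
L\triangleq\int_0^1\max_iF_{p_i}(t)\,\frac{dt}{t}\;\le\;H^*\;\le\;H_G .
\end{equation}

\section{Lossless Representation - the Case of Two Distributions}

\subsection{The Box Bound}

Let us start with the bound of \cite{PRF18}. List the atoms of every innovation law with at most $R(A-1)+1$ symbols in decreasing order, padded with zeros. The box is the product of the smallest intervals that contain the individual coordinates. The bound $L_{\rm box}$ is the least entropy of a probability vector in it.

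\begin{proposition}
For every $A\ge3$ there are two rows over $A$ letters for which $L=H^*$ and $H^*-L_{\rm box}\ge\frac14\ln\frac{A-1}{4}$.
\end{proposition}

\begin{IEEEproof}
Let $\eta=1/(4(A-1))$, and let both rows equal $p=(\frac12,2\eta,\dots,2\eta)$. Then $L=H^*=\ln2+\frac12\ln(A-1)$. Three innovation laws with at most $2A-1$ symbols are $p$ itself, $p$ with its large entry halved, and $p$ with all its small entries halved. Consider the vector $(\frac12,\frac14,\eta,\dots,\eta,0,\dots,0)$ with $A-1$ copies of $\eta$. Each of its coordinates agrees with one of these three laws, so it lies in the box. Its entropy is $\frac32\ln2+\frac14\ln(A-1)$.
\end{IEEEproof}

\subsection{The Exact Gap to the Profile Bound}

We now state our main result. Let $\varphi=(1+\sqrt5)/2$ and
\begin{equation}
c=\Big(2-\frac{3}{\sqrt5}\Big)\ln\varphi=0.316810\ldots\text{ nats}=0.45706\ldots\text{ bits}.
\end{equation}

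\begin{theorem}
\label{main}
Let $R=2$. Then,
\begin{enumerate}
\item For any two finite distributions and any tie-breaking rule,
$$L\le H^*\le H_G\le L+c .$$
\item There is a sequence of pairs of uniform distributions along which $H^*-L\to c$.
\end{enumerate}
In particular, $\sup(H_G-L)=\sup(H^*-L)=c$, where the suprema are over all pairs of finite distributions.
\end{theorem}

The two parts are proved in Appendices A and B.

Let us describe the idea. As in \cite{CKQGK}, we charge the excess entropy to the steps of the algorithm. A step that outputs $x$ and leaves a remainder $r<x$ is charged there up to $r\ln(x/r)\le x/e$. We instead replace the maximum in (\ref{profile}) by a weighted average of the two rows, with weights that depend on $t$ and on the entire run. This lets us move part of the charge to later steps that can afford it. The weights are built from the last step backwards, and three linear inequalities control how much can be moved.

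\section{Lossless Representation - Any Number of Distributions}

Although $R(A-1)+1$ symbols may be needed, most of them carry little probability when $R$ is large. For $0\le B\le R(A-1)+1$, write $B=k_1+\dots+k_R$ with $k_i\in\{\lfloor B/R\rfloor,\lceil B/R\rceil\}$, and define
\begin{equation}
\delta(R,A,B)=\prod_{i=1}^R\Big(1-\frac{k_i}{A}\Big)\le\Big(1-\frac{B}{RA}\Big)^R .
\end{equation}

\begin{theorem}
\label{tradeoff}
For any $R$ rows over $A$ letters, the $B$ largest greedy atoms have total mass at least $1-\delta(R,A,B)$. Conversely, for every such $R,A,B$ there are $R$ rows over $A$ letters for which the $B$ largest atoms of every innovation law have total mass at most $1-\delta(R,A,B)$.
\end{theorem}

\begin{IEEEproof}
Assign each greedy step to one row whose largest entry it exhausts. A row that was already assigned $j$ steps has at most $A-j$ nonzero entries. Hence its next step multiplies the remaining mass by at most $(A-j-1)/(A-j)$. If row $i$ is assigned $j_i$ of the first $B$ steps, the remaining mass is at most $\prod_i(1-j_i/A)$. This product is largest when the $j_i$ are balanced. If the algorithm stops earlier, no mass remains.

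For the converse we may assume $B\le R(A-1)$, since otherwise $\delta=0$. Let $T_0=1$, $T_i=T_{i-1}(1-k_i/A)$ and $u_i=T_{i-1}/A$. Let row $i$ have $A-1$ entries equal to $u_i$ and one entry equal to $1-T_{i-1}+u_i$. Fix an innovation law and put $B_i=k_1+\dots+k_i$. We show by induction that its $B_i$ largest atoms have mass at most $1-T_i=1-T_{i-1}+k_iu_i$.

Let $m$ of these $B_i$ atoms exceed $u_i$. If $m\le B_{i-1}$, the last $k_i$ of them are at most $u_i$, and the induction hypothesis gives the claim. Otherwise, we note that the $m$ atoms are all mapped to the large entry of row $i$, so their mass is at most $1-T_{i-1}+u_i$. The other $B_i-m\le k_i-1$ atoms are at most $u_i$ each, and the claim follows again.
\end{IEEEproof}

Notice that $\delta$ first vanishes at $B=R(A-1)+1$, the alphabet size of \cite{PRF18}. For $R\ge B$ it equals $(1-1/A)^B$, the geometric decay known from \cite{Li,C22} for unrestricted families of rows. Our extremal rows are a finite version of those examples.

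For $A=2$, the proof shows that the greedy law majorizes $(\frac12,\frac14,\dots,2^{-R},2^{-R})$. It also shows that this vector majorizes every innovation law of the rows constructed for $B=R$. Hence the largest value of $H^*$ over $R$ binary rows is exactly $2-2^{1-R}$ bits.

\section{Application to Causal Inference}

Entropic causal inference \cite{KDVH} scores the hypothesis that $U$ causes $X$ by the least entropy of a noise $Y$, independent of $U$, for which $X=g(U,Y)$. This quantity is $H^*$ for the rows $P(X|U=u)$. Suppose that $U$ is binary and $X$ has any finite alphabet. Theorem \ref{main} then places the score in the interval $[L,H_G]$, whose width is less than $0.4571$ bits. Equivalently, the greedy coupling of any two finite marginals has mutual information within $0.4571$ bits of the largest possible.

\section{Discussion}

In this work we find the exact worst-case width of the interval $[L,H_G]$ for two distributions, and the exact worst-case trade-off between alphabet size and covered mass for any number of distributions.

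Two questions remain. First, Theorem \ref{main} does not cover $R\ge3$. Second, we do not claim that $c$ is the supremum of $H_G-H^*$, since the greedy algorithm is optimal on our extremal pairs. The rows $(6,5,4)/15$ and $(5,4,3,3)/15$ show that this supremum is at least $\frac15\log_23\approx0.317$ bits; see \cite[Appendix H]{CKQGK} for numerical examples. By the second part of Theorem \ref{main}, a guarantee below $c$ requires a lower bound stronger than $L$.

\section*{Appendix A}

We prove that $H_G\le L+c$ when $R=2$.

\subsection*{Phases, Groups and Costs}

Say that a greedy step is \textit{owned} by the row whose selected entry is larger (row $1$ in case of equality). The largest entry of the other row equals the atom, and is exhausted. A \textit{phase} is a maximal run of consecutive steps with the same owner. Number the phases $1,\dots,n$, let $t_k$ be the last atom of phase $k$, and set $t_0=1$. Then $t_0\ge t_1\ge\dots\ge t_n>0$.

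Let row $\sigma$ own phase $k$. It owns neither the step before the phase nor the step after it, when these steps exist. Therefore its entries are at most $t_{k-1}$ when the phase begins, and at most $t_k$ when it ends.

A \textit{group} consists of all the steps of a phase that select one particular entry of the owner. Let $y$ and $r$ be the values of this entry at the beginning and the end of phase $k$, and let $x_1,\dots,x_m$ ($m\ge1$) be the atoms of the group. Then
\begin{equation}
\label{group}
y=x_1+\dots+x_m+r,\qquad 0\le r\le t_k\le x_l\le y\le t_{k-1}.
\end{equation}

Let $\omega_1,\omega_2\ge0$ be measurable functions on $(0,1)$ with $\omega_1+\omega_2=1$. Define the oriented integral $W_\sigma(a,b)=\int_a^b\omega_\sigma(t)\,dt/t$. The \textit{cost} of a group owned by $\sigma$ is
\begin{equation}
\label{cost}
\sum_{l=1}^mx_lW_\sigma(x_l,y)+rW_\sigma(r,y).
\end{equation}
Here and below, a term with the factor $r$ is zero when $r=0$.

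\begin{lemma}
\label{account}
For any such weights, $H_G-L$ is at most the total cost of all the groups.
\end{lemma}

\begin{IEEEproof}
Let $\psi_\sigma(z)=zW_\sigma(z,1)$ and $\psi_\sigma(0)=0$, so that $\psi_1(z)+\psi_2(z)=z\ln(1/z)$. Let $\Psi$ be the sum of $\psi_1$ over the current entries of row $1$, plus the sum of $\psi_2$ over those of row $2$. Initially $\Psi=\int_0^1(\omega_1F_{p_1}+\omega_2F_{p_2})\,dt/t\le L$, and finally $\Psi=0$.

Consider a group owned by $\sigma$, and let $\tau$ be the other row. Its steps decrease $\Psi$ by $\psi_\sigma(y)-\psi_\sigma(r)+\sum_l\psi_\tau(x_l)$, and contribute $\sum_lx_l\ln(1/x_l)$ to $H_G$. The contribution exceeds the decrease by $\sum_l\psi_\sigma(x_l)+\psi_\sigma(r)-\psi_\sigma(y)$, which equals (\ref{cost}). Summing over the groups completes the proof.
\end{IEEEproof}

The quantities $y-r$ of all the groups sum to one. Therefore, it is enough to find weights for which every group costs at most $c(y-r)$.

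\subsection*{Two Elementary Lemmas}

Set $\lambda=\frac13>c$, $K=\ln\varphi=0.481211\ldots$ and
$$f(\rho)=\rho\ln(1/\rho)+K\rho^2,\qquad 0<\rho\le1 .$$
The function $f$ is concave, since $f''(\rho)=2K-1/\rho<0$. Using $\varphi^2=\varphi+1$ we have
$$f(\varphi^{-1})=K,\qquad f(\varphi^{-2})=K(2\varphi^{-2}+\varphi^{-4})=c(1+\varphi^{-2}).$$
Define
$$v=f'(\varphi^{-1})=0.07602\ldots,\qquad w=f'(\varphi^{-2})-c=0.01322\ldots,$$
and, for $0\le\rho\le1$,
\begin{equation}
\label{envelope}
E(\rho)=\min\big\{K,\;\;K+v(\rho-\varphi^{-1}),\;\;c(1+\rho)\big\}>0 .
\end{equation}

\begin{lemma}
For $0<\rho\le1$,
\begin{align}
f(\rho)+v\rho(1-\varphi\rho)&\le K,\label{T1}\\
f(\rho)&\le K+v(\rho-\varphi^{-1}),\label{T2}\\
f(\rho)+w\rho(1-\varphi^2\rho)&\le c(1+\rho),\label{T3}\\
f(\rho)&\le c(1+\rho)\qquad\text{if }\rho\ge0.4,\label{T4}\\
\rho\ln(1/\rho)+c\rho/2&\le E(\rho).\label{T5}
\end{align}
\end{lemma}

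\begin{IEEEproof}
In (\ref{T1})--(\ref{T3}) the left side is concave and the right side is its tangent, at $\varphi^{-1}$, $\varphi^{-1}$ and $\varphi^{-2}$ respectively. Inequality (\ref{T4}) follows from concavity, since $f(0.4)<0.44352<1.4c$ and $f'(0.4)<0.302<c$.

For (\ref{T5}) we use $\rho\ln(1/\rho)+\theta\rho\le e^{\theta-1}$. With $\theta=c/2$ we have $e^{\theta-1}<0.432<K-v/\varphi$, which covers the first two terms of (\ref{envelope}). With $\theta=-c/2$ we have $e^{\theta-1}<0.315<c$, which covers the third.
\end{IEEEproof}

The next lemma transfers a bound from one interval to another. We write $\ln_+u=\max\{\ln u,0\}$.

\begin{lemma}
\label{extend}
Let $\rho,\rho',\kappa>0$ and $\theta,V'\ge0$, and suppose that $V\ge V'+\lambda\ln_+(\rho'/\rho)$. If $c-V'\le\theta+\kappa\rho'$, then $c-V\le\theta+\kappa\rho$.
\end{lemma}

\begin{IEEEproof}
The function $h(u)=\max\{c-\theta-\kappa e^{-u},0\}$ is non-decreasing. Where it is positive, its slope is $\kappa e^{-u}\le c<\lambda$. Since $V'\ge h(\ln(1/\rho'))$, we obtain $V\ge h(\ln(1/\rho))$.
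\end{IEEEproof}

\subsection*{Construction of the Weights}

On $(0,t_n)$ let $\omega_1=\omega_2=\frac12$. For each phase $k$, with owner $\sigma$, we choose a point $z_k\in[t_k,t_{k-1}]$ and set
$$\omega_\sigma=0\ \text{ on }[t_k,z_k),\qquad\omega_\sigma=\lambda\ \text{ on }[z_k,t_{k-1}).$$
The other row receives the complementary weight.

\begin{lemma}
\label{weights}
The points $z_1,\dots,z_n$ can be chosen so that the following hold for every phase $i$.
\begin{enumerate}
\item[(a)] For both rows $\tau$ and all $0<\rho\le1$, we have $\rho\,\big(c+W_\tau(\rho t_i,t_i)\big)\le E(\rho)$.
\item[(b)] Every group of phase $i$ costs at most $c(y-r)$.
\item[(c)] If $z_i>t_i$, then some group of phase $i$ has $y\ge z_i$ and costs exactly $c(y-r)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We proceed by backward induction, $i=n,\dots,1$. Assume that $z_k$ has been chosen for all $k>i$, and that (a)--(c) hold for these phases. The weights on $(0,t_i)$ are then fixed. We prove (a) in Steps 1--4 and choose $z_i$ in Step 5.

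\smallskip\noindent\textit{Step 1: a comparison interval.} Fix $\tau$ and $\rho$, and put $b=t_i$ and $a=\rho b$. Let $\sigma$ be the other row, and write $W=W_\sigma$ and $V=W(a,b)$. The left side of (a) equals
$$Q\triangleq\rho\ln(1/\rho)+\rho(c-V).$$
If $V\ge c/2$ we are done by (\ref{T5}), so assume that $V<c/2$.

Let $J$ be the set of phases $k>i$ that are owned by $\sigma$ and satisfy $z_k>\max\{t_k,a\}$. On $(a,b)$ we have $\omega_\sigma\ge\lambda$, except on the intervals $[t_k,z_k)$ with $k\in J$.

If $J$ is empty, set $V'=0$ and $\rho'=1$. Otherwise let $k=\min J$ and $j=\max J$. Take the group $(y;x_1,\dots,x_m;r)$ of phase $k$ provided by (c), and set
$$s=t_j,\qquad V'=W(s,y),\qquad\rho'=s/y .$$
Notice that $s\le t_k\le x_l\le y\le b$. In both cases $V'\ge0$ and
\begin{equation}
\label{compare}
V\ge V'+\lambda\ln_+(\rho'/\rho).
\end{equation}
This is immediate when $J$ is empty. Otherwise, write $V=W(a,s)+V'+W(y,b)$. Since $y\ge z_k$ and $k=\min J$, we have $W(y,b)\ge\lambda\ln(b/y)$. If $s>a$, then $W(a,s)\ge\lambda\ln(s/a)$ since $j=\max J$. If $s\le a$, then $(s,a)\subseteq[t_j,z_j)$ and $W(a,s)=0$. As $\rho'/\rho=(s/a)(b/y)$, (\ref{compare}) follows.

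\smallskip\noindent\textit{Step 2: the tight group.} Suppose that $J$ is not empty. The cost of our group equals $c(y-r)$. Substituting $W(x_l,y)=V'-W(s,x_l)$ and $W(r,y)=V'+W(r,s)$ in (\ref{cost}) gives
\begin{equation}
\label{tight}
y(c-V')+\sum_{l=1}^mx_lW(s,x_l)=r\big(c+W(r,s)\big).
\end{equation}
The sum on the left is non-negative. If $r>s$, the right side is at most $cr\le cy/2$ by (\ref{group}). This gives $V\ge V'\ge c/2$, contrary to our assumption. Therefore $r\le s$, and (a) for phase $j$ yields
\begin{equation}
\label{key}
y(c-V')+\sum_{l=1}^mx_lW(s,x_l)\le sE(r/s).
\end{equation}
For $r=0$ this holds because $E(0)>0$.

\smallskip\noindent\textit{Step 3: the first two terms of $E$.} We claim that
$$c-V'\le K\rho',\qquad c-V'\le v+(K-\varphi v)\rho'.$$
If $J$ is empty, these read $c\le K$ and $c\le K-v/\varphi$. Otherwise they follow from (\ref{key}) and the first two terms of (\ref{envelope}), since $r-s/\varphi\le y-s-s/\varphi=y-\varphi s$. As $K-\varphi v>0$, Lemma \ref{extend} gives
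\begin{equation}
\label{AB}
c-V\le K\rho,\qquad c-V\le K\rho+v(1-\varphi\rho).
\end{equation}
Hence $Q\le K+v(\rho-\varphi^{-1})$ by (\ref{T2}), and $Q\le K$ by (\ref{T1}).

\smallskip\noindent\textit{Step 4: the third term of $E$.} By (\ref{AB}) we have $Q\le f(\rho)$. This gives $Q\le c(1+\rho)$ for $\rho\le\varphi^{-2}$ by (\ref{T3}), and for $\rho\ge0.4$ by (\ref{T4}). Let us now assume that $\varphi^{-2}<\rho<0.4$. By (\ref{T3}), it is enough to show that
\begin{equation}
\label{goal}
c-V\le K\rho+w(1-\varphi^2\rho).
\end{equation}

First, suppose that $J$ is not empty and $m\ge2$. Since $0\le w\le v$, a convex combination of the first two terms of (\ref{envelope}) gives $sE(r/s)\le Ks+w(r-s/\varphi)$. Moreover, $r-s/\varphi\le y-2s-s/\varphi=y-\varphi^2s$. By (\ref{key}) we get $c-V'\le w+(K-\varphi^2w)\rho'$, and Lemma \ref{extend} gives (\ref{goal}).

It remains to treat the case where $J$ is empty or $m=1$. Here we prove that
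\begin{equation}
\label{slack}
c-V\le0.475\rho .
\end{equation}
This implies (\ref{goal}), since in our range $(K-0.475)\rho>0.002>w(\varphi^2\rho-1)$. Let $\rho_1=1/2.45>0.4$. There are three possibilities.
\begin{itemize}
\item Assume $\rho'\ge\rho_1$, which includes the case of an empty $J$. Lemma \ref{extend} and $c-V'\le K\rho'$ give $V'+\lambda\ln(\rho'/\rho_1)\ge c-K\rho_1$. By (\ref{compare}) and $\ln(\rho_1/\rho)\ge1-\rho/\rho_1$,
$$c-V\le K\rho_1-\tfrac13(1-2.45\rho)\le0.8167\rho-0.1369 .$$
For $\rho\le0.4$ the right side is at most $0.475\rho$.

\item Assume $\rho'<\rho_1$ and $r\ge0.7s$. The function $u(c+\ln(1/u))$ decreases on $[0.7,1]$, and $W(r,s)\le\ln(s/r)$. Hence (\ref{tight}) gives
$$y(c-V')\le0.7\big(c+\ln(1/0.7)\big)s<0.475s .$$
Lemma \ref{extend} now gives (\ref{slack}).

\item Assume $\rho'<\rho_1$ and $r<0.7s$. Write $x=x_1=y-r$ and $\alpha=W(s,x)\ge0$. The interval $(x,y)$ lies in $[t_k,t_{k-1})$, where $\omega_\sigma\le\lambda$. Therefore $V'\le\alpha+\lambda\ln(y/x)$. Together with $y(c-V')+x\alpha\le Ks$, from (\ref{key}), this yields
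$$r\alpha\ge cy-\lambda y\ln\frac{y}{y-r}-Ks .$$
The expression $y\ln(y/(y-r))$ decreases in $y$ and increases in $r$. Since $y>2.45s$ and $r<0.7s$,
$$x\alpha\ge r\alpha\ge\Big(2.45c-\frac{2.45}{3}\ln1.4-K\Big)s>0.02s .$$
Thus $y(c-V')\le(K-0.02)s<0.475s$, and Lemma \ref{extend} gives (\ref{slack}).
\end{itemize}
This completes the proof of (a).

\smallskip\noindent\textit{Step 5: choosing $z_i$.} Let $\tau$ now be the owner of phase $i$. With the choice $z_i=t_{i-1}$, a group of this phase costs $rW_\tau(r,t_i)$. By (a) and the third term of (\ref{envelope}), this is at most $ct_i\le c(y-r)$, so (b) holds. The costs are continuous in $z_i$, and we take the smallest $z_i\in[t_i,t_{i-1}]$ for which (b) holds.

Suppose that $z_i>t_i$. There are finitely many groups, so one of them violates (b) at points arbitrarily close to $z_i$ from below. By continuity it costs exactly $c(y-r)$ at $z_i$. It also has $y\ge z_i$, since otherwise its cost would be constant near $z_i$. This proves (c).
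\end{IEEEproof}

Lemma \ref{account} and Lemma \ref{weights}(b) give $H_G-L\le c$, which is the first part of Theorem \ref{main}.

\section*{Appendix B}

We begin with the following proposition.

\begin{proposition}
\label{uniform}
For two uniform rows, $H_G=H^*$.
\end{proposition}

\begin{IEEEproof}
Let the rows be uniform over $M$ and $N$ letters, and multiply all masses by $MN$. Then one row has $M$ entries of size $N$, and the other has $N$ entries of size $M$. We call this the instance $(M,N)$. For $M\le N$, the greedy algorithm first outputs $M$ atoms of size $M$, and is left with the instance $(M,N-M)$.

View an innovation law as a bipartite multigraph on the entries, with an edge for each atom. Fix $t>0$ and keep the edges of mass greater than $t$. A component with $a\ge1$ and $b\ge1$ vertices in the two rows has at least $a+b-1$ edges, and mass at most $\min\{aN,bM\}$. Therefore
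$$\sum_{\text{atoms }x}(x-t)_+\le\Phi_{M,N}(t)\triangleq\max\sum_j\Big[\min\{a_jN,b_jM\}-t(a_j+b_j-1)\Big].$$
The maximum is over all lists, possibly empty, of pairs of positive integers with $\sum a_j\le M$ and $\sum b_j\le N$. Clearly $\Phi_{M,N}=\Phi_{N,M}\ge0$ and $\Phi_{M,0}=0$. We claim that for $1\le M\le N$,
\begin{equation}
\label{euclid}
\Phi_{M,N}(t)\le M(M-t)_++\Phi_{M,N-M}(t).
\end{equation}

If $t\ge M$, no term of the sum is positive and the claim holds. Let $t<M$ and take an optimal list. We may assume $a_j\le b_j$, since otherwise lowering $a_j$ to $b_j$ increases the sum. While $\sum a_j<M$, we modify the list as follows.
\begin{itemize}
\item If $\sum b_j<N$, we append the pair $(1,1)$, which gains $M-t$.
\item If $\sum b_j=N$, then some $b_j$ exceeds $a_j$. We lower it by one, which loses at most $M-t$, and then append $(1,1)$.
\end{itemize}
We end with an optimal list in which $\sum a_j=M$, $d_j\triangleq b_j-a_j\ge0$ and $\sum d_j\le N-M$. Its $j$th term equals
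$$a_j(M-t)+\Big[\min\{a_j(N-M),d_jM\}-t(a_j+d_j-1)\Big].$$
The bracket is not positive when $d_j=0$, and the remaining pairs $(a_j,d_j)$ form an admissible list for $\Phi_{M,N-M}$. This proves (\ref{euclid}).

For the greedy law, $\sum(x-t)_+$ satisfies the recursion (\ref{euclid}) with equality. By induction on $M+N$, the greedy law maximizes $\sum(x-t)_+$ for every $t$. For vectors of equal total mass this is equivalent to majorization \cite{MOA}. The proposition follows since the entropy is Schur-concave.
\end{IEEEproof}

We now prove the second part of Theorem \ref{main}, using uniform rows of Fibonacci and Lucas sizes. As far as we recall, such pairs appear among the numerical examples of \cite[Appendix H]{CKQGK}, with $H_G-L\approx0.46$ bits. We do not claim the example as new.

Let $\mathsf F_1=\mathsf F_2=1,\mathsf F_3=2,\dots$ be the Fibonacci numbers, and take $M=\mathsf F_{n+2}$ and $N=\mathsf F_{n+2}+\mathsf F_n$. Then $L=\ln N$. In units of $1/(MN)$, the greedy law has $M$ atoms of size $M$, then $2\mathsf F_n$ atoms of size $\mathsf F_n$, and then $\mathsf F_j$ atoms of size $\mathsf F_j$ for $j=n-1,\dots,1$. By Proposition \ref{uniform},
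$$H^*-L=\frac{1}{MN}\Big(2\mathsf F_n^2\ln\frac{M}{\mathsf F_n}+\sum_{j=1}^{n-1}\mathsf F_j^2\ln\frac{M}{\mathsf F_j}\Big).$$
For fixed $l$ we have $\mathsf F_{n+2-l}/M\to\varphi^{-l}$, and these ratios are within a constant factor of $\varphi^{-l}$ uniformly in $n$. Put $q=\varphi^{-2}$, so that $\sum_{l\ge1}lq^l=1$ and $q^2=3q-1$. Dominated convergence gives
$$H^*-L\;\to\;\frac{4q^2+\sum_{l\ge3}lq^l}{1+q}\,\ln\varphi=\frac{1-q+2q^2}{1+q}\,\ln\varphi=\frac{2q+q^2}{1+q}\,\ln\varphi=c .$$
This completes the proof of Theorem \ref{main}. \hfill$\square$

\end{document}
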